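# SOAP Twins: Matching Mean Response Times in the M/G/1 Queue with One Random Number per Job

Claude

*Autonomous unpublished manuscript*

**Abstract.** A SOAP policy ranks each job using only its descriptor and age. Processor sharing, earliest deadline first, and rules that inspect the rest of the queue do not have this form. We show that their conditional mean response times are nevertheless those of a rank function. Take an M/G/1 queue with finite job size variance and any stationary, work-conserving, nonanticipating policy. Let each job draw one independent random number on arrival. We construct a rank function of descriptor, age, and this number that reproduces the policy's mean response time, conditional on descriptor and size, exactly. The rank function depends on the arrival rate and job distribution. It is upper semicontinuous in age but need not be piecewise smooth. The proof also determines which conditional mean response times such policies can achieve: beyond monotonicity and the conservation law, there is one inequality for each load level.

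## 1 Introduction

Scheduling theory usually starts from a policy and derives its response times. For the M/G/1 queue, the SOAP analysis of Scully, Harchol-Balter, and Scheller-Wolf [19] does this for a whole class at once. A SOAP policy gives each job a *rank*, determined by a static *descriptor* and by the job's *age*, the service it has received. It then serves a job of least rank. The same paper identifies three kinds of policies outside the class:

- policies driven by calendar time, such as *earliest deadline first* (EDF);
- policies that need other ways of breaking ties, such as *processor sharing* (PS); and
- policies under which a job's priority depends on other jobs.

These policies cannot be *written* as rank functions. We ask whether they can *achieve* anything that rank functions cannot. Our measure of performance is the entire function $(d,x)\mapsto \mathbf E[T_{d,x}]$, the mean response time of jobs with descriptor $d$ and size $x$.

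Descriptors in the SOAP framework are arbitrary i.i.d. marks, so a descriptor may include a random number that says nothing about the job. We call such a number a *seed*. A *twin* of a policy is a seeded rank function with the same $\mathbf E[T_{d,x}]$.

### 1.1 Contributions

Throughout, job sizes have finite variance, and policies are stationary, work-conserving, and nonanticipating. Rank functions need only be upper semicontinuous in age, whereas [19] assumes piecewise regularity.

- We prove that *every policy has a twin* (Theorem 5.4). The twin depends on the arrival rate and job distribution, and it works under any tiebreaking rule. With finitely many descriptors, step functions with finitely many seed values approximate it (Corollary 5.5).
- We *characterize the achievable functions* $\mathbf E[T_{d,x}]$ by a one-parameter family of inequalities (Theorem 5.4). Without size information, this completes the necessary conditions of Kleinrock, Muntz, and Hsu [13] (Section 6.2).
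- We give a *simple approximate twin*: a deterministic rank in $[0,L]$ plus an exponential seed. At load $\rho$, its load-weighted relative error is at most $8\rho/((1-\rho)L^2)$ (Theorem 5.3).
- We show that, with first-come or last-come tiebreaking, seeds *cannot be dropped* and means *cannot be replaced by distributions* (Section 6.3).

There are two obstacles. The first is to invert the SOAP formula, in which a job's delay depends on maxima of its rank over many intervals of ages. Section 4 reads a rank function off the chords of the target function, supposing that the congestion at each rank is known.

The second is that this congestion is caused by the very rank function we are constructing. Section 5 resolves the circularity with a fixed point. For exponential seeds, the fixed-point equations have a conserved quantity, and that quantity bounds the error.

### 1.2 Related Work

Two lines of work ask which mean delays can be achieved.

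- *Finitely many classes.* Coffman and Mitrani [6] and Federgruen and Groenevelt [8] describe the polytope of achievable vectors of class means. Bertsimas and Niño-Mora [4] treat jobs that move through finitely many states. There is one inequality per subset of states, and points are attained by switching the whole system between priority orders. Mitrani and Hine [16] call a family of policies *complete* if it attains every achievable vector; see [8, 10] for further complete families. We prove completeness for a continuum of ages and arbitrary descriptors, using policies in which jobs share no randomness and ranks ignore both the clock and the queue.
- *Response time as a function of size.* Kleinrock, Muntz, and Hsu [13] give necessary conditions on this function; see also [12]. Kleinrock and Nilsson [14] optimize over such functions and report that their solutions are not always feasible. We know of no earlier necessary and sufficient conditions.

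Several of our tools have precedents. Lemma 4.2 is a form of the known lower bound on relevant work [4, 17, 18], and Lemma 4.3 is a one-sided form of the SOAP formula. We prove both because we need them for irregular rank functions. Lemma 4.5 is a deterministic, time-reversed relative of the representation theorem of Bank and El Karoui [3]. Our fixed point resembles the iteration for Bass martingales [7], and its conserved quantity resembles the potentials used for spatially coupled codes [15]. Haviv [11] studies random static priorities. In auction theory, feasibility and implementation by scores are studied for reduced forms [2, 5].

## 2 System Model and Seeded SOAP Policies

Jobs arrive in a Poisson process of rate $\lambda$ and carry i.i.d. pairs $(D,X)$. The descriptor $D$ lies in a standard Borel space and is seen on arrival. The size $X>0$ is hidden unless $D$ reveals it. Service is preempt-resume. We assume
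$$\rho=\lambda\mathbf E[X]<1,\qquad \mathbf E[X^2]<\infty .$$

A *state* is a pair $(d,a)$ with $\mathbf P(X>a\mid D=d)>0$. On the set $\mathcal X$ of states, define the *load measure* $\mu$ by
$$\int f\,d\mu=\lambda\,\mathbf E\int_0^X f(D,a)\,da .$$
It has mass $\rho$ and no atoms. We write $\|\cdot\|$ for the $L^1(\mu)$ norm and set
$$v_*=\int a\,d\mu=\frac{\lambda\mathbf E[X^2]}2,\qquad h_*=\frac1{1-\rho}.$$
The mean workload is $v_*h_*$. Vectors are ordered coordinatewise, and measures are completed where needed.

### 2.1 Policies and Response Functions

A *policy* is a stationary, work-conserving rule that may use the observed past and its own randomness. Let $\tau(a)$ be the infimum of the times since a job's arrival at which its age exceeds $a$. We use nonanticipation in two ways: future arrivals are independent of the history, and $\mathbf E[\tau(a)\mid D=d,X=x]$ is the same for all $x>a$.

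**Definition 2.1.** The *response function* of a policy is
$$T(d,a)=\mathbf E[\tau(a)\mid D=d,\ X>a].$$
A *profile* is any measurable $T:\mathcal X\to[0,\infty)$ for which $T(d,a)-a$ is nonnegative, nondecreasing, and right-continuous in $a$.

Every response function is a profile, because $\tau(a)-a$ has these properties and is bounded by a busy period of finite mean. The conditional mean response time is the left limit $\mathbf E[T_{d,x}]=T(d,x-)$. We identify profiles that agree $\mu$-a.e. By right-continuity, they then agree at every age for almost every descriptor.

### 2.2 Rank Functions and Seeds

**Definition 2.2.** A *rank function* is a measurable $r:\mathcal X\to\mathbb R$ that is upper semicontinuous in age. A policy *follows* $r$ if any job whose rank is not minimal at a time $t$ receives no service during $[t,t+\varepsilon]$ for some $\varepsilon>0$.

Every rank function is followed by some policy (Appendix A). We write
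$$r_d[a,x]=\max_{a\le b\le x}r(d,b),$$
which is the worst future rank of [19] with the right endpoint included.

In the *seeded system*, each descriptor $d$ becomes $[d,\xi]$, where $\xi$ is an independent exponential random variable of mean $1$. A policy for this system is a randomized policy for the original one. Its response function there is the average over $\xi$, which we denote by $\mathbf E_\xi$.

## 3 Policies in Need of a Twin

**Example 3.1.** PS has $T(a)=a/(1-\rho)$. The *fair sojourn protocol* (FSP) [9] knows job sizes, simulates PS, and serves the job that would finish first in the simulation. No job finishes later under FSP than under PS. A job's priority under FSP depends on its whole history in the simulated queue.

One might hope to build twins by writing a policy as a mixture of rank functions and letting each job pick one. This fails.

**Example 3.2.** Take two classes with loads $1/2$ and $1/4$. Toss a fair coin in each busy period to choose between the two nonpreemptive priority orders. Class 1 then has mean waiting time $\frac12(2+\frac{16}3)v_*=\frac{11}3v_*$. If each job tosses its own coin, its priority is independent of its class, and its mean waiting time is $4v_*$.

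## 4 How to Read Ranks from Response Times

### 4.1 The Work Inequality

Call a measurable $S\subseteq\mathcal X$ *open* if each section $S_d$ is relatively open in $[0,\infty)$. Following [19], a state $(d,x)\in S$ is *original* if $[0,x]\subseteq S_d$ and *recycled* otherwise. Let $b=b(d,x)$ be the left endpoint of the component of $S_d$ containing $x$. Let $\nu$ be the measure on triples $(d,a,x)$ given by $\mu$ in $(d,x)$ and Lebesgue measure in $a\in[0,x]$.

**Definition 4.1.** For an open set $S$ and an integrable profile $T$, let $q(S)=(u(S),v(S))$ and $C(S)$ be given by
$$u(S)=\mu\{[0,x]\subseteq S_d\},\qquad v(S)=\nu\{[a,x]\subseteq S_d\}=\int_S(x-b)\,d\mu,$$
$$C(S)=\int_S\big(T(d,x)-T(d,b)\,\mathbf 1(\text{recycled})\big)\,d\mu .$$

The map $q$ is monotone. By compactness of $[a,x]$, it is also continuous along increasing unions. Put $q_*=q(\mathcal X)=(\rho,v_*)$ and
$$B(u,v)=\frac v{1-u},\qquad \nabla B(u,v)=\Big(\frac v{(1-u)^2},\frac1{1-u}\Big).$$
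Since $\nabla B$ is nondecreasing, $B$ is convex along every segment from a point $q$ to a point $q'\ge q$.

**Lemma 4.2.** *Every response function satisfies*
$$\int T\,d\mu=B(q_*)\qquad\text{and}\qquad C(S)\ge B(q(S))\ \text{ for every open }S. \tag{1}$$

*Proof.* An *element* is a job together with an age $x$, below its size, whose state is in $S$. We measure elements by Lebesgue measure in $x$. An element is served at time $\tau(x)$ after its job arrives. Until then it is *active*, starting just after the arrival if it is original and just after $\tau(b)$ if it is recycled. Let $W_S$ be the stationary measure of the active elements.

Little's law gives $\mathbf E[W_S]=C(S)$. For $S=\mathcal X$, the variable $W_S$ is the workload, which proves the equality in (1). In general $W_S$ is at most the workload, so its mean is finite.

Count the pairs of elements in which one is served while the other is active. The server has speed $1$, so such pairs occur at rate at most $\mathbf E[W_S]$. They include two disjoint families:

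- two elements of one job in the same component, which occur at rate $v(S)$; and
- an original element and an element that is active when it arrives. These occur at rate $u(S)\mathbf E[W_S]$, because Poisson arrivals see time averages.

Each pair lies within one busy period, so its rate does not depend on the moment at which we count it. Hence $\mathbf E[W_S]\ge v(S)+u(S)\mathbf E[W_S]$. ∎

The equality in (1) means that lower bounds will suffice. If $T'$ and $T$ have equal integrals and $e\ge0$, then
$$T'\ge T-e\quad\Longrightarrow\quad\|T'-T\|\le2\|e\|. \tag{2}$$

### 4.2 The Pessimism Bound

For a rank function $r$, the sets $\{r<s\}$ are open. Define
$$(w_r(s),h_r(s))=\nabla B(q(\{r<s\})),\qquad \Phi_r(d,x)=w_r(r_d[0,x])+\int_0^xh_r(r_d[a,x])\,da .$$
This is the SOAP mean response time formula [19, Theorem 5.5] with every tie resolved in favor of the tagged job.

**Lemma 4.3.** *The response function of any policy that follows $r$ is at least $\Phi_r$.*

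*Proof.* Tag a job with descriptor $d$ and size greater than $x$. Choose levels $r_d[0,x]=s_1>\dots>s_k=r(d,x)$. Let $\beta_j$ be the last age in $[0,x]$ with rank at least $s_j$, so that $\beta_k=x$. Write $\tau_j=\tau(\beta_j)$, $S_j=\{r<s_j\}$, and $\beta_0=\tau_0=0$.

The tagged job is served immediately after $\tau_j$, so at $\tau_j$ no job has its state in $S_j$. Therefore, during $(\tau_{j-1},\tau_j]$ the server performs

- $\beta_j-\beta_{j-1}$ work on the tagged job;
- all original $S_j$-elements of the jobs arriving in that interval; and
- if $j=1$, the $S_1$-elements that were active when the tagged job arrived.

The interval is predictable and has finite mean length. By the Poisson compensation formula, the second item has mean $u(S_j)\mathbf E[\tau_j-\tau_{j-1}]$. The third has mean $\mathbf E[W_{S_1}]\ge B(q(S_1))$. Rearranging and summing gives
$$T(d,x)\ge w_r(s_1)+\sum_j(\beta_j-\beta_{j-1})\,h_r(s_j).$$
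For $a\in(\beta_{j-1},\beta_j]$, the level $s_j$ is $r_d[a,x]$ rounded down to the grid. Refine the grid and use the left-continuity of $h_r$. ∎

### 4.3 Reading Chords

Fix an integrable profile $T$. The formula for $\Phi_r$ suggests that a rank acts like a line $w+hx$, with initial delay $w$ and slowdown $h$. For $p=(w,h)$ with $w\ge0$ and $h\ge1$, define
$$Z_h(d,x)=\max_{a\le x}\big(T(d,a)-ha\big),$$
$$S_p=\big\{(d,x):T(d,x)-hx<\max\{w,Z_h(d,x)\}\big\},$$
$$\Psi(p)=\int\big(\max\{w,Z_h(d,x)\}-T(d,x)+hx\big)\,d\mu .$$
The maximum defining $Z_h$ is attained because $T$ is upper semicontinuous in age. A state is in $S_p$ if $T$ lies below the line there, or if some chord of $T$ ending there has slope less than $h$. This is the set in Riesz's rising sun lemma.

**Lemma 4.4.** *The set $S_p$ is open and nondecreasing in $p$, and $p_k\uparrow p$ implies $S_{p_k}\uparrow S_p$. Its original part is $\{Z_h<w\}$. If $Z_h(d,x)\ge w$, the last age in $[0,x]$ outside $S_p$ maximizes $T(d,a)-ha$ on $[0,x]$. Finally,*
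$$\Psi(p)=\max_{S\text{ open}}\big(p\cdot q(S)-C(S)\big),\qquad\text{attained at }S=S_p. \tag{3}$$

*Proof.* Drop $d$ from the notation. We have $x\in S_p$ exactly when $T(x)<w+hx$ or $T(x)<T(a)+h(x-a)$ for some $a<x$. These strict inequalities give the first sentence.

Let $g(a)=T(a)-ha$. If $Z_h(x)<w$, then $[0,x]\subseteq S_p$. Otherwise, the last maximizer $b$ of $g$ on $[0,x]$ is outside $S_p$, and $(b,x]\subseteq S_p$. This gives the next two sentences.

For any open $S$, the quantity $p\cdot q(S)-C(S)$ is the integral over $S$ of $w-g(x)$ at original states and $g(b)-g(x)$ at recycled states. Both are at most the integrand of $\Psi$, which is nonnegative. For $S=S_p$, equality holds on $S$ by the preceding paragraph, and the integrand of $\Psi$ vanishes off $S$. ∎

A curve of lines now turns $T$ into a rank function.

**Lemma 4.5.** *Let $p(t)=(w(t),h(t))\ge(0,1)$ be continuous and nondecreasing on $[0,L]$. With $\sup\emptyset=0$, define*
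$$\theta(d,a)=\sup\{t\in[0,L]:(d,a)\notin S_{p(t)}\},\qquad e=(Z_{h(L)}-w(L))^+ .$$
*Then $\{\theta<t\}=S_{p(t)}$ for $0<t\le L$, so $\theta$ is a rank function. Moreover,*
$$T(d,x)\le w(\theta_d[0,x])+\int_0^xh(\theta_d[a,x])\,da+e(d,x). \tag{4}$$

*Proof.* By Lemma 4.4, the set in the supremum is a closed initial segment of $[0,L]$. This gives the first claim.

Fix $(d,x)$ and drop $d$. Choose levels $L=t_1>\dots>t_k=0$. Let $i$ be the least index with $t_i\le\theta[0,x]$. For $j\ge i$, let $\beta_j$ be the last age in $[0,x]$ with $\theta\ge t_j$, so that $\beta_k=x$.

- If $i=1$, the definition of $Z$ gives $T(\beta_i)\le w(L)+h(L)\beta_i+e(x)$.
- If $i>1$, then $x$ is original in $S_{p(t_{i-1})}$, so $T(\beta_i)\le w(t_{i-1})+h(t_{i-1})\beta_i$.
- For $j>i$, the age $\beta_{j-1}$ maximizes $T(a)-h(t_{j-1})a$ on $[0,x]$ by Lemma 4.4. Hence $T(\beta_j)-T(\beta_{j-1})\le h(t_{j-1})(\beta_j-\beta_{j-1})$.

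Add these bounds, noting that $\theta[a,x]\ge t_j$ for $a\le\beta_j$. Refining the grid gives (4), because $p$ is uniformly continuous. ∎

### 4.4 The Load Test

The same sets reduce (1) to a one-parameter family of inequalities.

**Definition 4.6.** A profile $T$ *passes the load test* if $\int T\,d\mu=v_*h_*$ and, for every $u\in[0,\rho)$,
$$\max_{\mu(A)=\rho-u}\int_AZ_{1/(1-u)}\,d\mu\ \le\ v_*\Big(\frac1{1-\rho}-\frac1{1-u}\Big). \tag{5}$$

**Lemma 4.7.** *A profile passes the load test if and only if it satisfies* (1).

*Proof.* Both conditions include $\int T\,d\mu=B(q_*)$, which gives
$$\Psi(p)=\int(Z_h-w)^+d\mu+p\cdot q_*-B(q_*). \tag{6}$$
Fix $u<\rho$ and let $h=1/(1-u)$. Because $\mu$ has no atoms, the left side of (5) equals
$$\min_{w\ge0}\Big((\rho-u)w+\int(Z_h-w)^+d\mu\Big).$$
By (6), inequality (5) is thus equivalent to
$$\Psi(w,h)\le wu\quad\text{for some }w\ge0. \tag{7}$$

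Suppose (7) holds and $u(S)=u$. Then (3) gives $wu+hv(S)-C(S)\le wu$, which is $C(S)\ge B(q(S))$. If instead $u(S)=\rho$, almost every state is original and $C(S)=B(q_*)=B(q(S))$.

Conversely, assume (1). By (3),
$$\Psi(p)\le p\cdot q(S_p)-B(q(S_p))\quad\text{for all }p. \tag{8}$$
Choose $w\ge0$ with $\mu\{Z_h<w\}\le u\le\mu\{Z_h\le w\}$, and let $p=(w,h)$. Put $q^-=q(S_p)$ and $q^+=\lim_{w'\downarrow w}q(S_{(w',h)})$. Their first coordinates are the two measures just displayed. Since $\Psi$ is continuous, (8) gives $\Psi(p)\le p\cdot q-B(q)$ at $q=q^\pm$. Convexity of $B$ extends this to the segment between them. At a point of the segment with first coordinate $u$, the right side equals $wu$. ∎

## 5 Twins of Arbitrary Policies

In Sections 5.1 and 5.2, we fix $L>0$ and a profile $T$ that passes the load test.

### 5.1 A Self-Consistent Curve

We will use the rank $\theta+\xi$, with $\theta$ as in Lemma 4.5. We want $p(t)$ to be the average congestion that a state with $\theta=t$ actually meets. This leads to the following equations on $\mathbb R$:
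$$y(t)=\begin{cases}0&t\le0\\ q(S_{p(t)})&0<t\le L\\ q_*&t>L,\end{cases}\qquad q(s)=\mathbf E_\xi\,y(s-\xi),\qquad p(t)=\mathbf E_\xi\,\nabla B(q(t+\xi)). \tag{9}$$
We write $p=(w,h)$ and $q=(u,v)$.

**Lemma 5.1.** *The system* (9) *has a nondecreasing solution. The functions $p$ and $q$ are Lipschitz, and almost everywhere*
$$q'=y-q,\qquad p'=p-\nabla B(q). \tag{10}$$

*Proof.* Start from $p\equiv(0,1)$ and apply the three formulas in turn. Each preserves pointwise order and monotonicity in $t$, and every output $p$ lies between $(0,1)$ and $\nabla B(q_*)$. The iterates therefore increase to a limit. The limit solves (9), because $q(S_p)$ is continuous along increasing sequences of $p$. Finally,
$$q(s)=\int_{-\infty}^se^{t-s}y(t)\,dt,\qquad p(t)=\int_t^\infty e^{t-s}\nabla B(q(s))\,ds,$$
which gives the remaining claims. ∎

### 5.2 Approximate Twins

**Lemma 5.2.** *For this curve, the error term of Lemma 4.5 satisfies $\|e\|\le4\rho v_*h_*^2/L^2$.*

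*Proof.* On $[0,L]$, consider the Lipschitz function
$$H=\Psi(p)+B(q)-p\cdot q .$$

*$H$ is constant.* By (3), the function $z\mapsto\Psi(p(z))-y(t)\cdot p(z)$ is minimized at $z=t$. Hence $(\Psi(p))'=y\cdot p'$ almost everywhere. By (10),
$$H'=(y-q)\cdot p'-(p-\nabla B(q))\cdot q'=0 .$$

*$H$ equals the error.* For $z>0$ we have $q'(L+z)=e^{-z}(q_*-q(L))$. Integrating $\nabla B(q)\cdot q'$ over $[L,\infty)$ gives
$$B(q_*)-B(q(L))=p(L)\cdot(q_*-q(L)).$$
So $H=\Psi(p(L))+B(q_*)-p(L)\cdot q_*$, which is $\|e\|$ by (6).

*$H$ is small.* We have $y\ge q$, so $B(y)-B(q)\ge\nabla B(q)\cdot(y-q)$. Together with (8), this gives
$$H\le p\cdot(y-q)-\big(B(y)-B(q)\big)\le p'\cdot q'=w'u'+h'v' .$$
The total increases of $w,u,h,v$ are at most $v_*h_*^2,\ \rho,\ \rho h_*,\ v_*$, respectively. By the Cauchy–Schwarz inequality,
$$L\sqrt H\le\int_0^L\big(\sqrt{w'u'}+\sqrt{h'v'}\big)\,dt\le2h_*\sqrt{\rho v_*}.\qquad∎$$

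**Theorem 5.3 (Approximate Twin).** *Let $T$ pass the load test and let $L>0$. There is a rank function $\theta:\mathcal X\to[0,L]$ such that every policy following $\theta(d,a)+\xi$ has a response function $T'$ with*
$$\|T'-T\|\le\frac{8\rho}{(1-\rho)L^2}\,\|T\| .$$

*Proof.* Apply Lemma 4.5 to the curve of Lemma 5.1. Then $q(\{\theta<t\})=y(t)$ for all real $t$. In the seeded system, it follows that $q(\{\theta+\xi<s\})=q(s)$. By Lemma 4.3, the last formula of (9), and (4),
$$T'\ \ge\ \mathbf E_\xi\Phi_{\theta+\xi}\ =\ w(\theta_d[0,x])+\int_0^xh(\theta_d[a,x])\,da\ \ge\ T-e. \tag{11}$$
Now apply (2), Lemma 5.2, and $\|T\|=v_*h_*$. ∎

### 5.3 Exact Twins

As $L$ grows, the ranks spread over an unbounded range. To obtain a limit, we relabel each rank by the slowdown it causes.

**Theorem 5.4 (Completeness of SOAP).** *Assume $\rho<1$ and $\mathbf E[X^2]<\infty$. For a profile $T$, the following are equivalent.*

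(a) *$T$ is the response function of a policy.*

(b) *$T$ passes the load test.*

(c) *There are a rank function $\vartheta:\mathcal X\to[1,h_*]$ and a function $G$, nondecreasing in both arguments and right-continuous in the first, such that every policy following*
$$r([d,\xi],a)=G(\vartheta(d,a),\xi)$$
*has response function $T$.*

*Proof.* Lemmas 4.2 and 4.7 show that (a) implies (b). Appendix A shows that (c) implies (a). Assume (b), and use the subscript $n$ for the objects constructed above with $L=n$.

*Step 1: relabeling.* Let $\kappa_n(s)=1/(1-u_n(s))$, so that $h_n(t)=\mathbf E_\xi\kappa_n(t+\xi)$. By (9), $u_n$ vanishes on $(-\infty,0]$, stays below $\rho$, and tends to $\rho$. Hence $h_n$ is an increasing bijection from $\mathbb R$ to $(1,h_*)$. Let $t_n$ be its inverse, and define
$$\omega_n(\eta)=w_n(t_n(\eta)),\qquad G_n(\eta,\xi)=\kappa_n(t_n(\eta)+\xi),\qquad\vartheta_n=h_n(\theta_n).$$
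Extend the first two to $\eta\in[1,h_*]$ by continuity. The function $G_n$ is nondecreasing in both arguments and has $\mathbf E_\xi G_n(\eta,\xi)=\eta$. Therefore
$$\mathbf E_\xi|G_n(\eta,\xi)-G_n(\eta',\xi)|=|\eta-\eta'|. \tag{12}$$

Put $r_n=G_n(\vartheta_n,\xi)=\kappa_n(\theta_n+\xi)$. Under the seeded load measure, $\theta_n[0,x]+\xi$ has the continuous distribution function $u_n$. It follows that
$$1-1/r_n[0,x]\ \text{ is distributed as Lebesgue measure on }[0,\rho]. \tag{13}$$
In particular, $h_{r_n}(\kappa_n(s))=\kappa_n(s)$. We also have
$$\{r_n<\kappa_n(s)\}\subseteq\{\theta_n+\xi<s\}\subseteq\{r_n\le\kappa_n(s)\}.$$
So $v(\{r_n<\kappa_n(s)\})=v_n(s)$ unless $\kappa_n(s)$ lies in a countable set. By (13), $r_n[0,x]$ avoids that set almost everywhere. Thus $\Phi_{r_n}=\Phi_{\theta_n+\xi}$ almost everywhere.

*Step 2: the curves increase uniformly.* The age marginal of $\mu$ has density at most $\lambda$. Every open set, seeded or not, therefore satisfies
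$$v\ge\int_{\text{original}}x\,d\mu\ge\frac{u^2}{2\lambda}.$$
Take $1<\eta_1<\eta_2<h_*$, and write $g_i=G_n(\eta_i,\xi)$ and $V_i=v_n(t_n(\eta_i)+\xi)$. Then $\omega_n(\eta_i)=\mathbf E_\xi[V_ig_i^2]$ and
$$V_2g_2^2-V_1g_1^2\ge2V_2(g_2-g_1),\qquad 2\lambda V_2\ge(1-1/g_2)^2\ge(g_2-g_1)^2/h_*^2 .$$
Jensen's inequality gives
$$\omega_n(\eta_2)-\omega_n(\eta_1)\ge\frac{(\eta_2-\eta_1)^3}{\lambda h_*^2}, \tag{14}$$
and this extends to the endpoints by continuity.

*Step 3: extracting a limit.* Use Helly's theorem to pass to a subsequence along which the following converge: $\omega_n$ pointwise, the numbers $h_n(0)$ and $h_n(n)$, and $G_n(\eta,\cdot)$ pointwise for each rational $\eta$.

The function $\vartheta_n$ is the truncation to $[h_n(0),h_n(n)]$ of
$$\tilde\vartheta_n(d,a)=\max\{\eta\in[1,h_*]:(d,a)\notin S_{(\omega_n(\eta),\eta)}\}.$$
The set here contains $1$, because $S_{(0,1)}$ is empty. Fix a grid $1=\eta_0<\dots<\eta_k=h_*$ of spacing $\delta$. By (14), all large $m$ and $n$ satisfy $\omega_m(\eta_{j-1})\le\omega_n(\eta_j)$ for every $j$. Since $S_p$ is monotone, $\tilde\vartheta_n\ge\eta_j$ implies $\tilde\vartheta_m\ge\eta_{j-1}$. By symmetry, $|\tilde\vartheta_m-\tilde\vartheta_n|\le2\delta$ everywhere. So $\vartheta_n$ converges uniformly, and its limit $\vartheta$ is a rank function.

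Let $G(\eta,\xi)$ be the infimum of $\lim_nG_n(\eta',\xi)$ over rational $\eta'>\eta$, and let $G(h_*,\xi)=h_*$. Then $G$ has the properties stated in (c), so $r=G(\vartheta,\xi)$ is a rank function. By (12),
$$\mathbf E_\xi|G_n(\eta_n,\xi)-G(\eta,\xi)|\to0\quad\text{whenever }\eta_n\to\eta .$$
Nondecreasing maps commute with maxima. Hence $r_n[a,x]\to r[a,x]$ in mean over $\xi$, for every $d$ and every $0\le a\le x$.

*Step 4: the limit is a twin.* Property (13) passes to $r$, so the distribution of $r[0,x]$ has no atoms. Lemma B.1 then gives $\Phi_{r_n}\to\Phi_r$ in $L^1$. By Step 1, (11), and Lemma 5.2, we obtain $\mathbf E_\xi\Phi_r\ge T$ almost everywhere. By Lemma 4.3, any policy following $r$ has response function at least $T$. By (2), its response function equals $T$. ∎

Irregular rank functions are used only to make the match exact, as the next result shows. It is proved in Appendix B.

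**Corollary 5.5.** *Suppose there are finitely many descriptors. For every response function $T$ and every $\varepsilon>0$, there is a rank function with finitely many seed values, piecewise constant in age with finitely many pieces, such that every policy following it has response function $T'$ with $\|T'-T\|<\varepsilon$.*

## 6 Consequences for Specific Policies

### 6.1 The Shape of a Twin

**Proposition 6.1.** *Let $I$ be an open interval of ages. If $T(d,\cdot)$ is convex on $I$, the ranks constructed in Theorems 5.3 and 5.4 are nondecreasing on $I$ for every seed. If it is concave on $I$, they are quasiconcave on $I$.*

*Proof.* Fix $p=(w,h)$ and let $g(a)=T(d,a)-ha$. An age is outside $S_p$ exactly when $g$ is at least $w$ there and is at its running maximum. In the convex case, $g$ is nondecreasing in $I$ after any such age in $I$, so these ages form a final segment of $I$. In the concave case, $g$ is nondecreasing between any two of them, so they form an interval. This proves the claims for $\theta$. Both properties survive nondecreasing transformations and pointwise limits. ∎

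A piecewise convex or concave target therefore has a piecewise monotonic twin.

For PS, every $S_p$ is an initial segment of ages, so the twin's rank is nondecreasing from age $0$. It gives every job size the mean slowdown $1/(1-\rho)$ using only age and seed. In contrast, Wierman and Harchol-Balter [20] find that the deterministic age-based policies they study always treat some size worse than PS does.

Likewise, at every load, the twin of FSP has FSP's mean response time and satisfies $\mathbf E[T_x]\le x/(1-\rho)$ for almost every size, without simulating a second queue.

### 6.2 Policies Without Size Information

Suppose there is only one descriptor. Write $\bar F(x)=\mathbf P(X>x)$, $\rho_c=\lambda\mathbf E[\min\{X,c\}]$, and $v_c=\lambda\mathbf E[\min\{X,c\}^2]/2$. Since $Z_h$ is nondecreasing in age, the best set in (5) is $[c,\infty)$, where $\rho_c=u$. Theorem 5.4 becomes the following.

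**Proposition 6.2.** *A profile $T$ is the response function of a policy without size information if and only if*
$$\int_0^\infty T(x)\bar F(x)\,dx=\frac{\mathbf E[X^2]}{2(1-\rho)}$$
*and, for every $c\ge0$ with $\bar F(c)>0$,*
$$\int_c^\infty\max_{a\le x}\Big(T(a)-\frac a{1-\rho_c}\Big)\bar F(x)\,dx\le\frac{\mathbf E[X^2]}2\Big(\frac1{1-\rho}-\frac1{1-\rho_c}\Big). \tag{15}$$

Replacing the maximum by its value at $a=c$ or at $a=x$ gives, respectively,
$$T(c)\le\frac{v_*h_*+c}{1-\rho_c},\qquad \lambda\int_0^cT(x)\bar F(x)\,dx\ge\frac{v_c}{1-\rho_c}. \tag{16}$$
The first is the upper bound of [13]. The second is the standard bound on truncated work [1], and it implies the lower bound of [13]. The maximum carries strictly more information.

**Proposition 6.3.** *For every size distribution with $\mathbf E[X^2]<\infty$ and every $\rho\in(0,1)$, some profile satisfies the conservation law and* (16) *for all $c$ but is not a response function.*

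*Proof.* Start from the response function of foreground-background scheduling [12],
$$T(x)=\frac{v_x}{(1-\rho_x)^2}+\frac x{1-\rho_x}.$$
It satisfies the first bound in (16) strictly and the second with equality. Fix $c>0$ with $\bar F(c)>0$. On $[c,c+\varepsilon)$, replace $T(x)-x$ by its $\mu$-average over that interval.

The result is a profile with the same integral. Its integrals over initial segments do not decrease, and for small $\varepsilon$ the first bound persists by continuity. The second bound is still an equality at $c$, so taking $a=x$ makes (15) an equality there. But $T(a)-a/(1-\rho_c)$ now strictly decreases on $[c,c+\varepsilon)$. The maximum is therefore strictly larger on a set of positive measure, and (15) fails. ∎

The load test is a convex condition on $T$. For convex costs, the optimization problem of [14] is thus a convex program with exact constraints, and each feasible point is realized by a seeded rank function.

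### 6.3 What Twins Cannot Do

Here we restrict to the two tiebreaking rules of [19]: first-come, first-served (FCFS) and last-come, first-served (LCFS). Some restriction is needed, since every policy follows a constant rank function.

**Proposition 6.4.** *Consider rank functions with FCFS or LCFS tiebreaking.*

(a) *With two descriptors of positive probability, some response function is not achieved without seeds.*

(b) *In the M/M/1 queue, some policy has size-conditional response time distributions that are not achieved even with seeds.*

*Proof.* If $T(d,a)-a$ is constant in $a$, then almost surely no job is slowed or interrupted once it starts. The order of service is then determined by the ranks at age $0$ and the tiebreaking rule.

(a) Without seeds, only three response functions of this kind are possible: those of the two priority orders, and the one shared by FCFS and LCFS. Randomizing between the priority orders by busy period gives a continuum of them.

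(b) Let the service rate be $1$. Modify FCFS as follows: if the second and third jobs of a busy period are both waiting when the first finishes, swap them. A job waits at most its FCFS waiting time plus the size of the next arrival. So the waiting time has finite exponential moments of every order below $1-\lambda$.

Its distribution differs from that under FCFS. To see this, attach the sizes to service positions instead of jobs. With arrival times $t_2<t_3$ and start times $s_2<s_3$, a swap adds $2(s_3-s_2)(t_3-t_2)>0$ to the sum of squared waiting times.

A seeded rank function with the same distributions would be a nonpreemptive priority rule with i.i.d. ranks $R$, other than plain FCFS. There are two cases.

- *Ties are broken by LCFS, or the essential supremum of $R$ is not an atom.* For each $\lambda'<\lambda$, a positive fraction of jobs yield to a stream of later arrivals of rate at least $\lambda'$. With positive probability, such a job waits through a busy period of that stream. Exponential moments of order above $(1-\sqrt{\lambda'})^2$ are then infinite. This threshold is less than $1-\lambda$ when $\lambda'$ is near $\lambda$.
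- *Ties are broken by FCFS, and the essential supremum is an atom of mass less than $1$.* Better-ranked jobs arrive at some rate $\lambda'>0$. A worst-ranked job that finds workload $W$ has mean waiting time $W/(1-\lambda')$. Since $\mathbf P(W>t)=\lambda e^{-(1-\lambda)t}$, Jensen's inequality makes the exponential moment of order $(1-\lambda)(1-\lambda')$ infinite.

Each case contradicts the finiteness established above. ∎

## 7 Conclusion

In an M/G/1 queue with finite size variance, the conditional mean response times of any stationary, work-conserving, nonanticipating policy can be produced by ranking each job on its own descriptor, age, and seed. Any design goal stated in terms of these means can therefore be pursued within seeded rank functions, and the load test says exactly which targets are feasible.

Two questions remain open. Our proof uses the finite mean workload in (2), so it does not cover infinite variance. Our twins also depend on the arrival rate, and we do not know which policies have a single twin that works at every load.

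## References

[1] S. Aalto, U. Ayesta, and E. Nyberg-Oksanen. Two-level processor-sharing scheduling disciplines: mean delay analysis. *Proc. ACM SIGMETRICS*, 2004.

[2] P. Andreyanov, I. Krasikov, and A. Suzdaltsev. Reduced forms: feasibility, extremality, optimality. arXiv:2602.17812, 2026.

[3] P. Bank and N. El Karoui. A stochastic representation theorem with applications to optimization and obstacle problems. *Ann. Probab.* 32, 2004.

[4] D. Bertsimas and J. Niño-Mora. Conservation laws, extended polymatroids and multiarmed bandit problems; a polyhedral approach to indexable systems. *Math. Oper. Res.* 21, 1996.

[5] K. C. Border. Implementation of reduced form auctions: a geometric approach. *Econometrica* 59, 1991.

[6] E. G. Coffman and I. Mitrani. A characterization of waiting time performance realizable by single-server queues. *Oper. Res.* 28, 1980.

[7] A. Conze and P. Henry-Labordère. Bass construction with multi-marginals: lightspeed computation in a new local volatility model. SSRN preprint, 2021.

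[8] A. Federgruen and H. Groenevelt. M/G/c queueing systems with multiple customer classes: characterization and control of achievable performance under nonpreemptive priority rules. *Management Sci.* 34, 1988.

[9] E. J. Friedman and S. G. Henderson. Fairness and efficiency in web server protocols. *Proc. ACM SIGMETRICS*, 2003.

[10] M. K. Gupta, N. Hemachandra, and J. Venkateswaran. Some parametrized dynamic priority policies for 2-class M/G/1 queues: completeness and applications. arXiv:1804.03564, 2018.

[11] M. Haviv. The performance of a single-server queue with preemptive random priorities. *Perform. Eval.* 103, 2016.

[12] L. Kleinrock. *Queueing Systems, Volume 2: Computer Applications*. Wiley, 1976.

[13] L. Kleinrock, R. R. Muntz, and J. Hsu. Tight bounds on the average response time for time-shared computer systems. *Proc. IFIP Congress*, 1971.

[14] L. Kleinrock and A. Nilsson. On optimal scheduling algorithms for time-shared systems. *J. ACM* 28, 1981.

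[15] S. Kudekar, T. Richardson, and R. Urbanke. Wave-like solutions of general 1-D spatially coupled systems. *IEEE Trans. Inform. Theory* 61, 2015.

[16] I. Mitrani and J. H. Hine. Complete parameterized families of job scheduling strategies. *Acta Inform.* 8, 1977.

[17] Z. Scully, I. Grosof, and M. Harchol-Balter. The Gittins policy is nearly optimal in the M/G/k under extremely general conditions. *Proc. ACM Meas. Anal. Comput. Syst.* 4(3), 2020.

[18] Z. Scully and M. Harchol-Balter. The Gittins policy in the M/G/1 queue. arXiv:2111.10703, 2021.

[19] Z. Scully, M. Harchol-Balter, and A. Scheller-Wolf. SOAP: one clean analysis of all age-based scheduling policies. *Proc. ACM Meas. Anal. Comput. Syst.* 2(1), Article 16, 2018.

[20] A. Wierman and M. Harchol-Balter. Classifying scheduling policies with respect to unfairness in an M/GI/1. *Proc. ACM SIGMETRICS*, 2003.

## A Every Rank Function Can Be Followed

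At each arrival, number the jobs present in order of arrival. Let $a_j$ be the current age of job $j$, and let $r_j$ be its rank as a function of age. Give each remaining work element $(j,b)$ the *key* $r_j[a_j,b]$. Order the elements lexicographically by key, then $j$, then $b$.

Until the next arrival, serve each element at a time offset $F$ equal to the Lebesgue measure of its predecessors. If the total work is $W$, symmetry gives $\int F^k=W^{k+1}/(k+1)$ for every $k$. So $F$ is distributed as Lebesgue measure on $[0,W]$, and the schedule is feasible and work-conserving.

Deleting the elements beyond a job's size does not reorder the others, so the rule needs no hidden information. It restarts in each busy period and therefore has a stationary version.

To check Definition 2.2, suppose jobs $j$ and $k$ have ages $c_j$ and $c_k$ at time $t$, with $r_k(c_k)<r_j(c_j)$. By upper semicontinuity, there is $\varepsilon>0$, smaller than job $k$'s remaining size, with $r_k[c_k,c_k+\varepsilon]<r_j(c_j)$. Take $b'\in(c_k,c_k+\varepsilon)$ and $b>c_j$. The key of $(j,b)$ is at least $r_j(c_j)$.

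- If the key of $(k,b')$ is $r_k[c_k,b']$, it is smaller, so $(k,b')$ precedes $(j,b)$.
- Otherwise, $(k,b')$ shares its key with an element of job $k$ that has already been served. That element precedes $(j,b)$. So does $(k,b')$, since comparisons between different jobs use only keys and job numbers.

Job $j$ therefore receives no service before $t+\varepsilon$ or the next arrival, whichever comes first.

## B Continuity of the SOAP Formula

**Lemma B.1.** *Let $r_n$ and $r$ be rank functions. Suppose that $r_n[0,x]\to r[0,x]$ in $\mu$-measure, that $r_n[a,x]\to r[a,x]$ in $\nu$-measure, and that the distribution of $r[0,x]$ under $\mu$ has no atoms. Then $\|\Phi_{r_n}-\Phi_r\|\to0$.*

*Proof.* By passing to subsequences, we may assume convergence almost everywhere. The functions $u(\{r_n<s\})$ and $v(\{r_n<s\})$ are the distribution functions of $r_n[0,x]$ under $\mu$ and of $r_n[a,x]$ under $\nu$. The first has a continuous limit. So $s_n\to s$ implies $h_{r_n}(s_n)\to h_r(s)$. It also implies $w_{r_n}(s_n)\to w_r(s)$, except for countably many $s$, which $r[0,x]$ avoids almost everywhere. All these functions are bounded, and $\mu$ and $\nu$ are finite, so bounded convergence applies to both terms of $\Phi$. ∎

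*Proof of Corollary 5.5.* Let $r=G(\vartheta,\xi)$ be the twin constructed in Theorem 5.4. For $a<n$, let $\vartheta^n(d,a)$ be the supremum of $\vartheta(d,\cdot)$ over the closed intervals $[k/n,(k+1)/n]$ that contain $a$. For $a\ge n$, let it be $h_*$. Put
$$\xi^n=\min\{\lceil n\xi\rceil/n,\ n\},\qquad r^n=G(\vartheta^n,\xi^n).$$
Then $r^n$ is a rank function of the required form.

By upper semicontinuity, $\vartheta^n_d[a,x]\to\vartheta_d[a,x]$ from above. Also, $\xi^n\to\xi$, eventually from above. The function $G$ is monotone and right-continuous in its first argument, and each $G(\eta,\cdot)$ is continuous almost everywhere. Hence $r^n[a,x]\to r[a,x]$ for almost every seed.

Lemma B.1 gives $\mathbf E_\xi\Phi_{r^n}\to\mathbf E_\xi\Phi_r\ge T$ in $L^1(\mu)$. Lemma 4.3 and (2) complete the proof. ∎
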